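# Multi-Choice Minority Game with the True History

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minority game of $N$ learning perceptrons with $K$ choices has been solved only after replacing the history of the game by random inputs. Here the closed, deterministic game is treated rigorously. For every $K$, and every fixed ratio of memory size to number of players, slow Hebbian learning earns asymptotically at least the global profit that the optimal symmetric configuration earns on random inputs. The learning rule keeps the autocorrelations of the history small, and we prove that no feedback with this property can bias the nonlinear part of the collective response.

## I. Introduction

In a minority game many players choose repeatedly among a few alternatives, and those who pick the least popular one win [1]. The players see only the list of recent winning choices. They therefore write their own input, like drivers who pick a road after hearing which roads were empty on previous days.

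This closed loop is the main obstacle to an analysis. Following Cavagna [2], most theories cut it open and feed the players a random string. The substitution is not harmless. For players with decision tables it changes the efficiency of the market [3,4]. The generating functional theories of real histories [5,6], which are not rigorous, also predict changes for strategies given by inner products.

Metzler, Kinzel and Kanter [7] let each player be a perceptron that learns the minority decision by the Hebb rule. Ein-Dor, Metzler, Kanter and Kinzel [8] extended the model to $K$ choices. They calculated the gain over random play when the weight vectors repel each other maximally, and found that slow learning leads to this state. Both calculations use random inputs, and the true history is examined only in simulations. In [7], closing the loop changes the order parameter but appears to leave the efficiency intact.

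Self-generated inputs need not look random. A perceptron with fixed weights that reads its own output is dominated by a single frequency [9], and a learning one produces a measurably non-random sequence [10]. To our knowledge it has not been proved, even for $K=2$, that the closed game does as well as coin tossing.

We prove that it does at least as well as the optimal solution of [8]. Two elementary ingredients are borrowed: the regret identity for on-line gradient descent [11], and the observation in [10] that Hebbian weights store the autocorrelations of the sequence. The main new step is a Gaussian limit theorem that survives the feedback.

Section II defines the game and states the results. Section III studies the response of the players to a prescribed history. Section IV passes to histories generated by feedback. Section V applies this to the learning dynamics, and Section VI describes what remains open.

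## II. The model

There are $N$ players, $K\ge2$ choices and a memory of $M$ rounds. The winning choice of round $t$ is $x_t\in\{1,\dots,K\}$. The game starts from a *seed* $x_{1-M},\dots,x_0$ of independent uniform symbols, and from independent centered Gaussian weights $w_{ij}$ of variance $1/M$.

In round $t\ge1$, player $i$ picks the $k$ that maximizes $\sum_{j=1}^Mw_{ij}\delta_{x_{t-j},k}$, taking the smallest $k$ in a tie. If $N_k(t)$ players pick $k$, then $x_t$ is a minimizer of $N_k(t)$, with ties resolved in any manner. All players then apply the rule of [8],

$$w_{ij}\ \to\ w_{ij}+\frac{\eta}{M}\,(K\delta_{x_{t-j},x_t}-1).\tag{1}$$

The global profit is an increasing affine function of $N_{\min}(t)=\min_kN_k(t)$. Put

$$V=\Big\{v\in\mathbb R^K:\sum_kv_k=0\Big\},\qquad \epsilon_t=\Big(\frac{N_k(t)-N/K}{\sqrt N}\Big)_k\in V,\qquad \ell(v)=-\min_kv_k .$$

Maximizing the profit means minimizing the loss $\ell(\epsilon_t)$.

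Let $Z$ be a standard Gaussian vector in $V$. Then $m_K=E\ell(Z)$ is the expected maximum of $K$ independent standard normal variables. Let $\sigma(y)=e_k-\mathbf 1/K$, where $k$ is the index of the largest coordinate of $y$, and set

$$a=\frac{m_K}{K-1},\qquad b^2=\frac1K-a^2,\qquad \psi(y)=\sigma(y)-ay .\tag{2}$$

A linear map of $V$ that commutes with permutations is a scalar. Hence $E\psi(Z)=0$, $E\psi(Z)Z^{T}=0$ and $E\psi(Z)\psi(Z)^{T}=b^2I$.

Players who choose at random have limiting deviation $Z/\sqrt K$ and loss $m_K/\sqrt K$. For the optimal solution with random inputs, Eqs. (11), (16) and (17) of [8] give the deviation $bZ$ and therefore the loss $b\,m_K$. The two losses are $0.399$ and $0.240$ for $K=2$, and $0.489$ and $0.332$ for $K=3$.

The results are the following.

**(a) The optimal profit is reached with the true history.**

**Theorem 1.** *Fix $K\ge2$ and $\alpha,\lambda,\tau>0$. Let $N\to\infty$ with $M/N\to\alpha$, $\eta=\lambda/\sqrt N$ and $T=\lfloor\tau M\rfloor$. With probability tending to one,*

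$$\frac1T\sum_{t=1}^T\frac{N/K-N_{\min}(t)}{\sqrt N}\ \le\ b\,m_K+C_0\Big(\lambda+\frac1{\lambda\tau}\Big),\tag{3}$$

*where $C_0$ depends only on $K$ and $\alpha$.*

The choice $\lambda=\tau^{-1/2}$ makes the excess $O(\tau^{-1/2})$. The limiting bound does not depend on $\alpha$, and it holds for $M<N$ as well as $M>N$.

**(b) Feedback cannot bias the nonlinear response.** Define

$$z_t=\sqrt K\,(e_{x_t}-\mathbf 1/K),\qquad X_tg=M^{-1/2}\sum_{j=1}^Mg_jz_{t-j}\quad(g\in\mathbb R^M).\tag{4}$$

Then $\langle z_t,z_s\rangle=K\delta_{x_t,x_s}-1$, and the decision of player $i$ is $\sigma(X_tw_i)$.

A *history* is a string $h=(x_{1-M},\dots,x_n)$ with $1\le n\le T$. We put $z_t=0$ outside this range. For a fixed constant $D$, call $h$ *white* if its autocorrelations $A_j=\sum_t\langle z_t,z_{t-j}\rangle$ satisfy

$$\sum_{j=1}^MA_j^2\le DM^2 .\tag{5}$$

Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^M$. The nonlinear response to $h$ is

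$$\xi_t=N^{-1/2}\sum_{i=1}^N\big[\psi(X_tg_i)-E\psi(X_tg_i)\big],\tag{6}$$

where the expectation is taken with $h$ held fixed.

**Theorem 2.** *Fix $K,\alpha,\tau,D$, a Lipschitz function $\varphi$ on $V$, and $\delta>0$. There is $\rho>0$ with the following property. Prescribe the seed, and for each $t$ any non-random $V$-valued function $u_t$ of the symbols before time $t$. With probability tending to one, uniformly in these data, every white history with this seed that satisfies*

$$\sum_{t=1}^n\Big[(\xi_t+u_t)_{x_t}-\min_k(\xi_t+u_t)_k\Big]\le\rho M\tag{7}$$

*also satisfies*

$$\Big|\sum_{t=1}^n\big[\varphi(\xi_t)-E\varphi(bZ)\big]\Big|\le\delta M .\tag{8}$$

Condition (7) says that the history is generated, up to small errors, by the minority rule applied to $\xi_t+u_t$. Whiteness cannot be dropped, since large $u_t$ can force a short cycle on which $\xi_t$ takes only a few values. It allows histories that are far from random, including ones that repeat an entire window.

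## III. The case of a prescribed history

In Sections III and IV, constants $C$ may depend on $K,\alpha,\tau,D$ and on other fixed parameters. All estimates are uniform over white histories, of which there are $e^{O(M)}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a sequence $d$, the norm $\|\hat d\|_4$ is the normalized $L^4$ norm of $\hat d(\omega)=\sum_jd_je^{ij\omega}$.

Stack $X_1,\dots,X_n$ into a matrix $X$, and let $Q=XX^T$, with blocks $Q_{ts}=X_tX_s^T$. Put

$$\bar z_t=M^{-1}\sum_{j=1}^Mz_{t-j},\qquad \bar g=N^{-1/2}\sum_{i=1}^Ng_i .$$

The block $Q_{tt}$ is an affine function $Q(\bar z_t)$, with $Q(0)=I$.

**Lemma 1.** *For a white history, all $1\le t\le n$ and all $d\in\mathbb R^M$,*

$$\sum_s\|Q_{ts}\|_F^2\le C,\qquad |\bar z_t|+\|Q_{tt}-I\|\le CM^{-1/4},\tag{9}$$

$$|Xd|\le C\|\hat d\|_4,\qquad \sum_t|X_td|^4\le C|d|^4 .\tag{10}$$

*Proof.* The sequence $(A_j)$ is positive definite. So is $(A_j^2)$, and so is its convolution with the triangle $(1-|j|/M)_+$. This convolution is therefore largest at $0$, where it is $O(M^2)$. The translates of the triangle by multiples of $M$ add up to one, and boundedly many of them meet the support of $A$. Thus

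$$\|\hat z\|_4^4=\sum_jA_j^2\le CM^2 .$$

Let $z'$ be the restriction of $z$ to the window $[t-M,t-1]$. Partial Fourier sums are uniformly bounded on $L^4$ (M. Riesz), so $\|\hat z'\|_4\le C\sqrt M$. By Parseval's identity,

$$\sum_s\|Q_{ts}\|_F^2\le M^{-2}\|\hat z'\|_4^2\|\hat z\|_4^2\le C,\qquad |Xd|\le M^{-1/2}\|\hat z\|_4\|\hat d\|_4 .$$

The Dirichlet kernel of length $M$ has $L^{4/3}$ norm $O(M^{1/4})$. Hölder's inequality then gives $M|\bar z_t|\le CM^{3/4}$.

Finally, $|X_td|^2=\langle X_t^TX_t,dd^T\rangle$. The Gram matrix of the matrices $X_t^TX_t$ has entries $\|Q_{ts}\|_F^2$, so its norm is bounded. This gives the last inequality. ∎

A white history can contain a strong periodic component, and $Q$ can have eigenvalues of order $\sqrt M$. We split these off. The eigenvalues $\Lambda$ of $X^TX$ satisfy

$$\sum_{\theta=1,2,4,\dots}\theta\sum_{\Lambda>\theta}\Lambda\le2\sum\Lambda^2\le CM .$$

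So some $\theta\in[M^{0.4},M^{0.45}]$ has $\theta\sum_{\Lambda>\theta}\Lambda\le CM/\log M$. Let $P$ be the spectral projection on the eigenvalues above this $\theta$, and write

$$X_tg_i=S_{it}+Y_{it},\qquad S_{it}=X_tPg_i .$$

The vectors $Y_i=(Y_{it})_t$ are independent of all the $Pg_i$, and have covariance $R=X(I-P)X^T$. Since $R^2\preceq Q^2$ and $Q-R\preceq Q^2/\theta$, Lemma 1 gives

$$\|R\|\le\theta,\qquad\sum_s\|R_{ts}\|_F^2\le C,\qquad\|X_tP\|_F^2\le CM^{-0.4},\qquad\|R_{tt}-I\|\le CM^{-1/4}.\tag{11}$$

Let $G_h$ be the event that every unit vector $v$ in the range of $P$ satisfies

$$|\langle\bar g,v\rangle|\le M^{0.31},\qquad\Big|\sum_i\langle g_i,v\rangle^2-N\Big|\le M^{0.81},\qquad\sum_i|\langle g_i,v\rangle|^3\le8N.\tag{12}$$

It depends only on the vectors $Pg_i$.

**Lemma 2.** *With probability tending to one, $G_h$ and $|X\bar g|^2\le CM$ hold for all white histories simultaneously.*

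*Proof.* Let $\mathcal S$ be the set of all unit vectors in the ranges of all the projections $P$. For $v\in\mathcal S$, (10) gives

$$|\langle g,v\rangle|\le\theta^{-1/2}|Xg|\le CM^{-0.2}\|\hat g\|_4 .$$

For standard Gaussian $g$ we have $E\|\hat g\|_4^4\le3M^2$. Hence $w=E\sup_{v\in\mathcal S}\langle g,v\rangle\le CM^{0.3}$.

Let $\mathbf G$ have rows $g_i$, and let $g'$ be standard Gaussian in $\mathbb R^N$. The Chevet–Gordon inequalities [12] state that

$$E\sup_{\mathcal S}\|\mathbf Gv\|_p\le E\|g'\|_p+w\quad(p=2,3),\qquad E\inf_{\mathcal S}\|\mathbf Gv\|_2\ge E\|g'\|_2-w .$$

These extrema, and $\sup_{\mathcal S}\langle\bar g,v\rangle$, are 1-Lipschitz in $\mathbf G$. Gaussian concentration gives (12).

The function $g\mapsto\|\hat g\|_4$ is $M^{1/4}$-Lipschitz, so its value at $\bar g$ is at most $2\sqrt M$ with probability tending to one. Now use (10). ∎

On $G_h$, the choice of $\theta$ gives

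$$\theta\sum_{i,t}|S_{it}|^2\le2N\theta\|XP\|_F^2=o(M^2).\tag{13}$$

If $H$ has bounded second and third derivatives, then Taylor's formula at $0$, with (11) and (12), gives

$$\Big|N^{-1/2}\sum_i\big[H(S_{it})-EH(S_{it})\big]\Big|\le CM^{0.11}|\nabla H(0)|+CM^{-0.09}\quad\text{on }G_h.\tag{14}$$

We next study one player. Let $Y$ be a centered Gaussian vector with covariance $R$. For a function $F$ of $Y_t$, let $F^\circ$ be $F$ minus its $L^2$ projection on the affine functions of $Y_t$. Mehler's formula, in the singular vectors of the correlation matrix, gives the standard bound (compare [13])

$$|\mathrm{Cov}(F(Y_t),F'(Y_s))|\le C\|R_{ts}\|^p\,\|F\|_2\|F'\|_2 ,\tag{15}$$

with $p=1$ in general and $p=2$ if $F=F^\circ$. Together with (11), this yields

$$\mathrm{Var}\sum_tF_t^\circ(Y_t)\le C\sum_t\|F_t\|_2^2 .\tag{16}$$

Both bounds also hold with $Q$ in place of $R$. Since $\sigma$ depends only on the signs of the coordinate differences, we also have, for all $q,q'\in V$,

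$$E|\sigma(Y_t+q+q')-\sigma(Y_t+q)|^2\le C|q'| .\tag{17}$$

Call a function *simple* if it has the form

$$\langle p,\sigma(y+q)\rangle+\langle p',\sigma(y+q')\rangle+\text{(an affine function of }y),$$

where $|p|,|p'|$ are at most a fixed constant and $q,q'$ are arbitrary.

**Lemma 3.** *Let $F_t$ be simple and let $W=N^{-1/2}\sum_tF^\circ_t(Y_t)$. Then $\log Ee^W=\frac12\mathrm{Var}\,W+o(1)$, uniformly in the $F_t$.*

*Proof.* We first treat smooth functions. Let $Y'=Ag$ with $g$ standard Gaussian, $\|AA^T\|\le M^{0.45}$ and $\|AA^T\|_F^2\le CM$. Let $H_t$ have bounded Hessians, with $EH_t(Y_t')=0$ and $E\nabla H_t(Y_t')=0$. Consider $W'=N^{-1/2}\sum_tH_t(Y'_t)$ as a function of $g$. Then $\|\nabla^2W'\|\le CM^{-0.05}$.

The covariance of two Lipschitz functions of jointly Gaussian vectors is at most a constant times the norm of their cross-covariance. Therefore

$$E|\nabla W'|^2=N^{-1}\sum_{t,s}E\langle\nabla H_t,(AA^T)_{ts}\nabla H_s\rangle\le CN^{-1}\|AA^T\|_F^2\le C .$$

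Thus $|\nabla W'|$ has bounded mean and is $o(1)$-Lipschitz, so $Ee^{c|\nabla W'|^2}=O(1)$ for every fixed $c$. The Maurey–Pisier inequality [14],

$$Ee^{cW'}\le E\exp(\pi^2c^2|\nabla W'|^2/8),$$

now bounds every fixed exponential moment of $W'$.

By Chatterjee's inequality [15, Theorem 2.2], the total variation distance from $W'$ to the normal law with the same mean and variance is at most

$$2\sqrt5\,\big(E|\nabla W'|^4\;E\|\nabla^2W'\|^4\big)^{1/4}\big/\mathrm{Var}\,W' .$$

Hence $W'$ is asymptotically normal, the case of vanishing variance being trivial.

Return to $W$. Apply to each $F_t^\circ$ the Ornstein–Uhlenbeck semigroup of $Y_t$ for a short fixed time. This produces functions $H_t$ as above. Their $L^2$ distance from $F_t^\circ$ tends to zero with that time, uniformly, because $\sigma$ depends on boundedly many signs of affine functions. By (16), $W$ is asymptotically normal with bounded variance.

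It remains to bound the exponential moments of $W$. Split $Y=Y'+Y''$ into the independent parts belonging to the eigenvalues of $R$ above and below a large constant $\theta_0$. Then $\mathrm{Cov}\,Y_t'\preceq(R^2)_{tt}/\theta_0\preceq I/4$, so $\mathrm{Cov}\,Y_t''\succeq I/2$. Consequently $W'=E[W\mid Y']$ is of the smooth type just treated.

For $W-W'$, condition on $Y'$ and use [16, Theorem 1]. It states that if $\mathrm{Cov}\,Y''\preceq p\,\mathrm{diag}(\mathrm{Cov}\,Y''_t)$, then

$$E\prod_tf_t(Y_t'')\le\prod_t\big(Ef_t(Y_t'')^p\big)^{1/p}\qquad(f_t\ge0).$$

Here $p=2\theta_0$ is admissible. Each $F_t^\circ$ is a bounded function plus an affine function of bounded slope, so it is conditionally sub-Gaussian with a bounded constant. Thus $E[e^{c(W-W')}\mid Y']\le e^{Cc^2}$. By the Cauchy–Schwarz inequality, $e^W$ is uniformly integrable, and the lemma follows. ∎

For later use, the linear part of $N^{-1/2}\sum_tF_t(Y_t)$ is

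$$L=N^{-1/2}\sum_t\langle l_t,Y_t\rangle,\qquad l_t=\nabla_qEF_t(Y_t+q)\big|_{q=0}.$$

It is Gaussian, and

$$\mathrm{Var}\,L\le\theta N^{-1}\sum_t|l_t|^2 .\tag{18}$$

We can now find the response to a common shift of the fields. Unequal symbol frequencies in the window give the fields unequal variances, which can bias all players in the same direction. The function

$$(\bar z,q)\mapsto E\sigma\big(Q(\bar z)^{1/2}Z+q\big)$$

is smooth with bounded derivatives for small $\bar z$, and it commutes with permutations. Its differential at the origin is therefore $a(\kappa\bar z+q)$, for a constant $\kappa=\kappa(K)$. Define

$$\mathcal E_t(v)=N^{-1/2}\sum_i\sigma\big(X_tg_i-\kappa\bar z_t+v/\sqrt N\big).$$

Let $\bar{\mathcal E}_t(v)$ be its mean for fixed $h$ and $v$, and put $r_t=\bar{\mathcal E}_t(0)$. For white histories,

$$|r_t|\le C_K\sqrt N\,|\bar z_t|^2,\qquad|\bar{\mathcal E}_t(v)-r_t-av|\le C\big(M^{-1/4}|v|+M^{-1/2}|v|^2\big),\tag{19}$$

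where $C_K$ depends on $K$ alone.

**Lemma 4.** *Fix $B,\delta>0$. With probability tending to one, for all white histories and all sequences $v_t\in V$ with $\sum_t|v_t|\le BM$,*

$$\sum_{t=1}^n\big|\mathcal E_t(v_t)-\bar{\mathcal E}_t(v_t)-\xi_t-aX_t\bar g\big|\le\delta M .$$

*Proof.* Fix $h$, the $v_t$, and sign vectors $p_t\in\{\pm1\}^K$. Put

$$q_t=-\kappa\bar z_t+v_t/\sqrt N,\qquad F_t(y)=\langle p_t,\sigma(y+q_t)-\sigma(y)\rangle .$$

The sum in the lemma is at most the maximum over the signs of

$$\Xi=N^{-1/2}\sum_{i,t}\big[F_t(X_tg_i)-EF_t(X_tg_i)\big].$$

By (9), $\sum_t|q_t|\le CM^{3/4}$ and $\sum_t\min(1,|q_t|)^2\le CM^{1/2}$. The gradient of $q\mapsto EF_t(Y_t+q)$ is everywhere at most $C\min(1,|q_t|)$.

Condition on the $Pg_i$, within $G_h$. By (14), the conditional mean of $\Xi$ is $o(M)$. The rest of $\Xi$ is a sum of $N$ independent terms $W_i+L_i$, one for each player. By (16)–(18),

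$$\mathrm{Var}\,W_i\le CM^{-1/4},\qquad\mathrm{Var}\,L_i\le CM^{-0.05}.$$

Lemma 3 and the Cauchy–Schwarz inequality give $\log Ee^{c(W_i+L_i)}=o(1)$ for every fixed $c$. Hence $P(G_h,\ \Xi>\delta'M)$ is smaller than every exponential in $M$, for each $\delta'>0$.

We may therefore take a union over all histories, all signs, and all sequences with $\sum|v_t|=O(M)$ in any fixed lattice. These form a set of size $e^{O(M)}$.

Take for the lattice the projection of $\delta'\mathbb Z^K$ on $V$. The $k$th coordinate of $\mathcal E_t(v)$ is nondecreasing in each difference $v_k-v_{k'}$. It is thus bracketed by its values at two lattice points within $C\delta'$ of $v$, and the means at those points differ by at most $C\delta'$. Taking $\delta'$ small and using Lemma 2 finishes the proof. ∎

The last lemma of this section replaces $\xi$ by a Gaussian vector on the exponential scale. Let $y_t=Q_{tt}^{-1/2}X_tg$ with $g$ standard Gaussian, and let $\Sigma(h)$ be the covariance matrix of $(\psi(y_t))_{t\le n}$. By (15),

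$$\Sigma_{tt}=b^2I,\qquad\|\Sigma_{ts}\|\le C\|Q_{ts}\|^2,\qquad\sum_s\|\Sigma_{ts}\|\le C.\tag{20}$$

**Lemma 5.** *Let $\gamma=(\gamma_t)$ be a centered Gaussian vector whose covariance $\Sigma'$ satisfies $\|\Sigma'-\Sigma(h)\|\le\nu\le1$. Let the first three derivatives of the functions $f_t$ be bounded by a fixed $B$. Then*

$$E\Big[1_{G_h}\exp\sum_tf_t(\xi_t)\Big]\le e^{C_B\nu M+o(M)}\,E\exp\sum_tf_t(\gamma_t).$$

*Proof.* Condition on the $Pg_i$, within $G_h$. The function $\bar\psi_t(q)=E\psi(Y_t+q)$ satisfies

$$|\nabla\bar\psi_t(q)|\le C(|q|+M^{-1/4}),$$

because $\psi(Z)$ has no linear part. By (14), $\xi_t=N^{-1/2}\sum_i\zeta_{it}+o(1)$, where

$$\zeta_{it}=\psi(Y_{it}+S_{it})-\bar\psi_t(S_{it}).$$

The vectors $\zeta_i$ are conditionally independent and centered, and $|\zeta_{it}|\le C(1+|Y_{it}|)$.

We use Lindeberg's method and exchange the $\zeta_i$ one at a time for independent copies of $\gamma$. For $v\in V^n$ put

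$$\Psi(v;\zeta)=\log E\exp\sum_t\big[f_t(v_t+\zeta_t/\sqrt N)-f_t(v_t)\big].$$

It suffices to prove $\Psi(v;\zeta_i)\le\Psi(v;\gamma)+e_i$, with errors $e_i$ independent of $v$ and $\sum_ie_i\le C\nu M+o(M)$. Set

$$p_t=\nabla f_t(v_t),\qquad H_t=\nabla^2f_t(v_t),\qquad\Theta=\frac1{2N}\Big(p^T\Sigma(h)p+b^2\sum_t\mathrm{tr}\,H_t\Big).$$

The exponent in $\Psi$ is $N^{-1/2}\langle p,\zeta\rangle+\mathcal R(\zeta)$. The $t$th term of the remainder $\mathcal R$ is at most $C|\zeta_t|^2/N$ in absolute value, and it equals

$$\langle\zeta_t,H_t\zeta_t\rangle/2N+O\big(|\zeta_t|^3N^{-3/2}\big).$$

For $\zeta=\gamma$, tilting by the linear term shifts $\gamma$ by $\Sigma'p/\sqrt N$, a vector of bounded length. Jensen's inequality under the tilted law gives

$$\Psi(v;\gamma)\ge\Theta-C\nu-o(1).$$

For $\zeta=\zeta_i$, write $N^{-1/2}\langle p,\zeta_i\rangle=W_i+L_i$ as before, and put

$$\omega_i=\theta N^{-1}\sum_t\big(|S_{it}|^2+M^{-1/2}\big).$$

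By (13), $\sum_i\omega_i=o(N)$. Also $N^{-1}\sum_t|S_{it}|\le C\omega_i^{1/2}$. We estimate the three parts of the exponent.

First, (18) gives $\mathrm{Var}\,L_i\le C\omega_i$.

Second, $|\mathcal R(\zeta_i)|\le C+C|Y_i|^2/N$ has bounded exponential moments of every fixed order, since $\|R\|=o(N)$ and $\mathrm{tr}\,R=O(N)$. By (15), the variance of $\mathcal R(\zeta_i)$ is at most $CN^{-2}\sum_{t,s}\|R_{ts}\|=o(1)$. So $\log Ee^{c(\mathcal R-E\mathcal R)}=o(1)$ for fixed $c$. Moreover $\|\mathrm{Cov}\,\zeta_{it}-b^2I\|\le C(|S_{it}|+M^{-1/4})$, which gives

$$E\mathcal R(\zeta_i)\le\frac{b^2}{2N}\sum_t\mathrm{tr}\,H_t+C\omega_i^{1/2}+o(1).$$

Third, let $W_0$ be the variable $W_i$ with all $S_{it}$ replaced by $0$. The functions $\psi$ and $\sigma$ have the same non-affine part, so (16) and (17) give

$$\mathrm{Var}\,W_i\le\mathrm{Var}\,W_0+C\omega_i^{1/4}.$$

Now $p^T\Sigma(h)p/N$ is the variance of $N^{-1/2}\sum_t\langle p_t,\psi(y_t)\rangle$, where $y_t=Q_{tt}^{-1/2}(X_tPg+Y_t)$. It is at least the mean, over $Pg$, of the variance of the non-affine part of this sum as a function of $Y$. That mean is $\mathrm{Var}\,W_0+o(1)$ by (16), because $E|\sigma(y_t)-\sigma(Y_t)|^2=o(1)$. Hence

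$$\mathrm{Var}\,W_0\le p^T\Sigma(h)p/N+o(1).$$

Apply Hölder's inequality with exponent $1+\delta$ on $e^{W_i}$, and then Lemma 3. This gives

$$\Psi(v;\zeta_i)\le\Theta+C\delta+C_\delta(\omega_i+\omega_i^{1/4})+o(1).$$

Sum over $i$ and let $\delta\to0$. ∎

## IV. The case of a self-generated history

A plain union bound over histories cannot prove Theorem 2, because their entropy exceeds the cost of a small deviation in (8). We use instead that a given noise sequence generates only one history, apart from near-ties. The histories that share a covariance matrix can then be summed almost for free. Lemma 6 shows that there are few covariance matrices, and Lemma 7 deals with near-ties.

**Lemma 6.** *Fix $\nu>0$. For each $n\le T$, the white histories ending at time $n$ can be divided into $e^{o(M)}$ classes, within each of which $\|\Sigma(h)-\Sigma(h')\|\le\nu$.*

*Proof.* Truncate the Hermite expansion of $\psi$ at a large fixed degree. By (16), this changes $\Sigma(h)$ by at most $\nu/8$. The block $\Sigma_{ts}$ is then a fixed polynomial, without constant or linear terms, in $Q_{tt}^{-1/2}Q_{ts}Q_{ss}^{-1/2}$. This argument changes by $O(1/M)$ when $(t,s)$ moves to $(t+1,s+1)$, since both windows slide by one symbol.

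Cut the times into intervals $\mathcal I$ of length $\lceil M^{1/4}\rceil$, the last one possibly shorter. For each $\mathcal I$ and each lag $j$, replace the blocks $(t,t-j)$ with $t\in\mathcal I$ by one of them, called $\Phi_{\mathcal I,j}$. Choose the one at the last time of $\mathcal I$ if $j\ge0$, and at the first time if $j<0$.

The block $(t,s)$ changes by at most $C(\|Q_{ts}\|+M^{-3/4})M^{-3/4}$. By (9), the row and column sums of these changes are $O(M^{-1/4})$. The new matrix is

$$\sum_{\mathcal I,j}E_{\mathcal I,j}\otimes\Phi_{\mathcal I,j},$$

where each $E_{\mathcal I,j}$ is a partial permutation matrix. The row and column sums of its block norms are bounded, and $\sum_j\|\Phi_{\mathcal I,j}\|\le C$ for every $\mathcal I$.

We sparsify this sum by random sampling, as in Maurey's empirical method. Keep each term independently with probability $\min(1,\|\Phi_{\mathcal I,j}\|\log^2M)$, and divide it by that probability.

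The matrix Bernstein inequality [17, Theorem 1.6] concerns independent centered $d\times d$ matrices $Z_l$. If $\|Z_l\|\le r$, and both $\|\sum EZ_lZ_l^T\|$ and $\|\sum EZ_l^TZ_l\|$ are at most $v$, it gives

$$P\Big(\Big\|\sum_lZ_l\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2v+2ru/3}\Big).$$

Here $r$ and $v$ are $O(\log^{-2}M)$, so the sampling error tends to zero in probability. The expected number of retained terms is $O(M^{3/4}\log^2M)$.

There is thus an approximation with that many terms, up to a constant factor. Round its coefficients to multiples of $M^{-2}$. Every $\Sigma(h)$ then lies within $\nu/2$ of one of $\exp(CM^{3/4}\log^3M)$ matrices. ∎

For each class choose a member $h_0$, and let $\gamma$ be centered Gaussian with covariance $\Sigma'=\Sigma(h_0)+2\nu I$. Every $h$ in the class satisfies

$$\Sigma(h)\preceq\Sigma'\preceq\Sigma(h)+3\nu I .$$

Given $v_0>0$, let $J$ be the set of times $t$ at which

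$$\mathrm{Var}\big(\gamma_{t,k}-\gamma_{t,k'}\mid\gamma_1,\dots,\gamma_{t-1}\big)<v_0\quad\text{for some }k\ne k'.$$

Outside $J$, fresh noise makes near-ties unlikely. Inside $J$, the history turns out to have almost no freedom.

**Lemma 7.** *For each $c>0$ there is $v_0>0$, independent of $\nu$, such that the following holds for fixed $\nu\in(0,1/3]$ and large $M$. Each class splits into at most $e^{cM}$ subclasses, within each of which $x_t$ is determined by the earlier symbols for every $t\in J$.*

*Proof.* Take $v_0\le1$ and $t\in J$. The conditional variance above is the minimum of $p^T\Sigma'p$ over $p=(p_1,\dots,p_t)$ with $p_t=e_k-e_{k'}$. Let $\Sigma''$ be the restriction of $\Sigma'$ to times up to $t$. At the minimizer, $|p|\le\nu^{-1/2}$, and $\Sigma''p$ is a bounded vector supported at time $t$.

The spectrum of $\Sigma''$ lies in $[2\nu,C]$, so its inverse is approximated in norm, to any accuracy, by a fixed polynomial in $\Sigma''$. By (20), $p$ is therefore close in $\ell^2$ to a vector of bounded $\ell^1$ norm. So $p$ is also close to its restriction to a bounded number of times.

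We obtain a set $\mathcal I\subset[1,t-1]$ and a vector $\tilde p$ supported on $\mathcal I\cup\{t\}$, with $\tilde p_t=e_k-e_{k'}$ and $\tilde p^T\Sigma'\tilde p\le2v_0$. The size of $\mathcal I$ is bounded independently of $M$.

Let $h$ belong to the class, and put $\phi=\psi_k-\psi_{k'}$. Since $\Sigma(h)\preceq\Sigma'$,

$$E\,\mathrm{Var}\big(\phi(y_t)\mid y_s,\ s\in\mathcal I\big)\le2v_0 .$$

The left side is a continuous function of $\Delta=\mathrm{Cov}(y_t\mid y_s,\ s\in\mathcal I)$ on the compact set $0\preceq\Delta\preceq I$. This function does not depend on $h$, $\mathcal I$ or $\nu$.

It vanishes only at $\Delta=0$. Indeed, if it vanishes, the Hermite expansion in an eigenbasis of $\Delta$ shows that $\phi$ is almost everywhere invariant along each direction $v$ in the range of $\Delta$. We have

$$\phi(y)=\sigma_k(y)-\sigma_{k'}(y)-a(y_k-y_{k'}).$$

As $\sigma$ is bounded, $v_k=v_{k'}$. Then the cone in $V$ on which $y_k$ is largest is invariant along $v$. This cone contains no line, so $v=0$.

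Given $\delta>0$, we can therefore choose $v_0$ so that $\mathrm{tr}\,\Delta\le\delta/2$. Linear regression of $X_tg$ on the $X_sg$ then gives matrices $B_s$ with

$$\frac1M\sum_{j=1}^M\Big|z_{t-j}-\sum_{s\in\mathcal I}B_sz_{s-j}\Big|^2\le\delta .$$

Distinct values of $z$ are at distance $\sqrt{2K}\ge2$. Rounding the sum thus gives a table that computes $x_{t-j}$ from the earlier symbols $(x_{s-j})_{s\in\mathcal I}$, for all but $\delta M$ values of $j$.

Working backwards from its largest element, cover $J$ by at most $\tau+1$ intervals $[t-M,t]$ with $t\in J$. For each interval record the table, the positions and values of its exceptions, and the symbol $x_t$. There are boundedly many tables. If $\delta$ is small in terms of $c$, $K$ and $\tau$, there are at most $e^{cM}$ records. Histories with the same record form a subclass. ∎

*Proof of Theorem 2.* After smoothing $\varphi$ slightly and subtracting a constant, assume that its first three derivatives are bounded and that $E\varphi(bZ)=0$. By Lemma 2, it suffices to prove an exponentially small bound, for each $n$, on the probability that some white $h$ satisfies $G_h$, (7) and $\sum_t\varphi(\xi_t)>\delta M$. The other sign follows with $-\varphi$.

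For the Gaussian vector of any class, $\|\Sigma'\|\le C$ and $\Sigma'_{tt}=(b^2+2\nu)I$. Gaussian concentration gives

$$\Big\|\exp\Big(\mu\sum_t\varphi(\gamma_t)\Big)\Big\|_2\le\exp\big(C_1\mu^2M+C\mu\nu M\big),\tag{21}$$

with $C_1$ independent of $\nu$. Fix $\mu=\delta/2C_1$ and $c=\mu\delta/8$, so that $C_1\mu^2-\mu\delta=-4c$. Take $v_0$ from Lemma 7 for this $c$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the penalty

$$\Pi_k(v)=\beta\sum_{k'}\chi\big(\beta(v_k-v_{k'})\big)\le C\beta^2\big(v_k-\min_{k'}v_{k'}\big).$$

The sum $\sum_ke^{-\Pi_k(v)}$ is always at most $K$. It is at most $1+Ke^{-\beta}$ unless two coordinates of $v$ are within $1/\beta$. For $t\notin J$ and any fixed $u\in V$, the exception has conditional probability at most $K^2/(\beta\sqrt{v_0})$ at $v=\gamma_t+u$. We can thus fix $\beta$, independently of $\nu$, so that

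$$E\Big[\Big(\sum_ke^{-\Pi_k(\gamma_t+u)}\Big)^2\,\Big|\,\gamma_1,\dots,\gamma_{t-1}\Big]^{1/2}\le e^{c/\tau}\qquad(t\notin J).\tag{22}$$

For a subclass, let $\mathcal Z_t$ be the sum of

$$\exp\Big(-\sum_{s=1}^t\Pi_{x_s}(\gamma_s+u_s)\Big)$$

over the distinct prefixes, up to time $t$, of its members with the prescribed seed. Then $\mathcal Z_0\le1$. For $t\in J$ each prefix has only one continuation, so $\mathcal Z_t\le\mathcal Z_{t-1}$. For $t\notin J$, the vector $u_t$ is non-random once the prefix is fixed. Minkowski's inequality and (22) give $\|\mathcal Z_t\|_2\le e^{c/\tau}\|\mathcal Z_{t-1}\|_2$. Hence

$$\|\mathcal Z_n\|_2\le e^{cM}.\tag{23}$$

For each $h$, apply Markov's inequality and then Lemma 5 to

$$f_t(v)=\mu\varphi(v)-\Pi_{x_t}(v+u_t).$$

The derivative bounds of $f_t$ do not depend on $u_t$. Summing over a subclass bounds its contribution by

$$e^{-\mu\delta M+C_\beta(\rho+\nu)M+o(M)}\;E\Big[\mathcal Z_n\exp\Big(\mu\sum_t\varphi(\gamma_t)\Big)\Big].$$

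Use the Cauchy–Schwarz inequality with (21) and (23), and sum over the $e^{cM+o(M)}$ subclasses. The total is at most

$$\exp\big(-2cM+C_\beta(\rho+\nu)M+o(M)\big).$$

Choosing $\nu$ and $\rho$ small completes the proof. ∎

## V. The dynamics on the true history

We now prove Theorem 1. Realize the initial weights as

$$\sqrt M\,w_i=g_i+(g_0-\bar g)/\sqrt N,$$

where $g_0$ is a further independent standard Gaussian vector. This has the correct law, because the mean of the $g_i$ is independent of their deviations from it. Define

$$d_1=g_0+\kappa\sqrt{N/M}\,(1,\dots,1),\qquad d_{t+1}=d_t+\lambda X_t^Tz_t .\tag{24}$$

Rule (1) adds $\lambda X_t^Tz_t/\sqrt N$ to every $\sqrt M\,w_i$, and $X_t(1,\dots,1)=\sqrt M\,\bar z_t$. Therefore, exactly,

$$\epsilon_t=\mathcal E_t(v_t),\qquad v_t=X_t(d_t-\bar g).$$

Below, $c_1,c_2,\dots$ depend only on $K$ and $\alpha$, and $o(M)$ is meant in probability.

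*The initial data.* Let $A_j^0$ be the autocorrelations of the seed, and put

$$\Omega=M^{-2}\sum_{|j|<M}(M-|j|)A_j^0\ \ge0 .$$

Then $E\sum_{j\ge1}(A_j^0)^2\le KM^2$ and $E\Omega=K-1$. Fix a large $D_0$. With probability at least $1-K/D_0-o(1)$,

$$\sum_{j\ge1}(A^0_j)^2\le D_0M^2,\qquad\Omega\le M^{1/4},\qquad|d_1|^2\le c_1M .$$

Condition on such a seed and such a $g_0$. Then

$$u_t=aX_td_t+r_t$$

is a non-random function of the symbols before time $t$, as Theorem 2 requires.

*Learning keeps the history white.* Let $B>c_1$ be a constant to be chosen. Let $n$ be the first time at which

$$|d_{n+1}|^2>BM\qquad\text{or}\qquad\sum_{t\le n}|X_td_t|>BM,$$

and let $n=T$ if this does not happen earlier. One step changes $d_t$ by at most $\lambda K$, and $\|X_t\|\le\sqrt K$. So for large $M$ both quantities are at most $2BM$ at time $n$.

As in [10], summing (24) identifies the autocorrelations of the history stopped at $n$:

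$$A_j=A_j^0+\frac{\sqrt M}{\lambda}\,(d_{n+1}-d_1)_j\qquad(1\le j\le M).\tag{25}$$

This history is therefore white, with a constant $D$ depending on $D_0$, $B$ and $\lambda$. Identity (25) also gives

$$\sum_{t=1}^n|\bar z_t|^2\le M^{-2}\sum_{|j|<M}(M-|j|)A_j\le M^{1/4}+K\tau+\frac2\lambda|d_{n+1}-d_1| .$$

By (19) and the inequality between arithmetic and geometric means,

$$\sum_{t=1}^n|r_t|\le\frac{a}{4\lambda\sqrt K}|d_{n+1}|^2+\frac{c_2M}\lambda+o(M).\tag{26}$$

*The response stays linear.* The dual of the second inequality in (10) gives

$$\Big|\sum_{t\in\mathcal I}X_t^Tz_t\Big|\le C|\mathcal I|^{3/4}$$

for every set $\mathcal I$ of times. Cut $[1,n]$ into $O(M^{0.4})$ intervals of length at most $M^{0.6}$. On each of them, $d_t$ stays within $CM^{0.45}$ of its initial value $d$. By (10), at most $CM^{0.08}$ times satisfy $|X_td|>M^{0.48}$.

Altogether, at most $CM^{0.48}$ times have $|X_td_t|>2M^{0.48}$. At every time $|X_td_t|^2\le CM$, and $\sum_t|X_td_t|\le2BM$. Thus $\sum_t|X_td_t|^2\le CM^{1.48}$. With Lemma 2, we obtain

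$$\sum_t|v_t|\le CM,\qquad\sum_t|v_t|^2\le CM^{1.48}.$$

Lemma 4 and (19) now give

$$\sum_{t=1}^n|\epsilon_t-\xi_t-u_t|=o(M).\tag{27}$$

Since $x_t$ is a smallest coordinate of $\epsilon_t$, (27) implies (7) for every fixed $\rho$, with probability tending to one. Theorem 2 with $\varphi=\ell$ yields

$$\sum_{t=1}^n\ell(\xi_t)=n\,b\,m_K+o(M).\tag{28}$$

*The Hebb rule descends the loss.* For $v\in V$ we have $\langle z_t,v\rangle=\sqrt K\,v_{x_t}$. Squaring (24), as in the analysis of on-line gradient descent [11], gives

$$|d_{t+1}|^2-|d_t|^2\le2\lambda\sqrt K\,(X_td_t)_{x_t}+\lambda^2K^2 .$$

Since $(\epsilon_t)_{x_t}=-\ell(\epsilon_t)$ and $-(\xi_t)_{x_t}\le\ell(\xi_t)$,

$$a\,(X_td_t)_{x_t}\le-\ell(\epsilon_t)+\ell(\xi_t)+|r_t|+|\epsilon_t-\xi_t-u_t| .$$

Sum over $t\le n$ and insert (26)–(28). This gives

$$\frac a{4\lambda\sqrt K}\,|d_{n+1}|^2+\sum_{t=1}^n\ell(\epsilon_t)\le T\,b\,m_K+c_3\Big(\lambda T+\frac M\lambda\Big)+o(M).\tag{29}$$

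The constants $B$ and $D_0$ affect only the term $o(M)$.

*The stopping time equals $T$.* Since $\ell\ge0$ on $V$, (29) bounds both $|d_{n+1}|^2$ and $\sum_t\ell(\epsilon_t)$. Also $|v|\le K\ell(v)$ on $V$, so (27) gives

$$a\sum_{t=1}^n|X_td_t|\le K\sum_{t=1}^n\big[\ell(\epsilon_t)+\ell(\xi_t)\big]+\sum_{t=1}^n|r_t|+o(M).$$

By (26), (28) and (29), both quantities in the definition of $n$ are at most $B_0M+o(M)$, where $B_0$ depends only on $K,\alpha,\lambda,\tau$. Choose $B>\max(B_0,c_1)$.

Then $n=T$ with probability tending to one, and (29) gives (3) with $C_0=2c_3$. As $D_0$ is arbitrary, Theorem 1 follows. ∎

## VI. Summary and outlook

The gain calculated in [7,8] for random inputs is attained in the closed game, for every number of choices and without any added noise. The Hebb rule plays two roles. It performs gradient descent on the loss, so the players do nearly as well as the nonlinear response alone would do on the same history. It also keeps that history white. For white sliding windows the covariance of the nonlinear response has subexponentially many forms, and the feedback cannot shift its empirical distribution.

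Two questions remain. First, Theorem 1 is one-sided. We have shown that the true history does not hurt slow learners, but not that it cannot help them. Long near-repetitions would make $\xi_t$ partly predictable, and whiteness does not exclude them. Ruling them out is a natural step towards the equality at every learning rate that the simulations of [7] suggest.

Second, the proof covers times proportional to $M$, the scale on which learning takes place. A single anti-Hebbian generator enters a cycle only after a time that appears to be exponential in $M$ [10]. The profit of the game on such cycles is unknown.
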